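# SUFFICIENCY OF LOCAL EXACT PENALTY MINIMIZATION FOR LIFTED NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a convex program satisfying a constraint qualification, one local minimization of an exact penalty function solves the program. We obtain the same conclusion for nonconvex programs by adding variables.

Take a polynomial program in $n$ variables whose feasible set is nonempty and bounded and whose global solutions satisfy the Mangasarian–Fromovitz condition. We give a reformulation in $2n+1$ variables whose exact penalty function, for suitable values of two parameters, is coercive and has the global solutions as its only local minimizers.

For a bounded mixed zero-one linear program with integer data and costs on the binary variables only, the same is achieved by a quadratic form on a simplex in $8n+1$ variables. Here the threshold is explicit and feasibility is not assumed. It follows that every rational quadratic program over a nonempty polytope reduces in polynomial time to a quadratic program over a simplex whose local minimizers are all global. It also follows that finding a local minimizer of a quadratic program over a polytope is $\mathrm{FP}^{\mathrm{NP}}$-complete, even if there is only one.

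AMS (MOS) Subject Classifications: 90C26, 90C30, 90C20, 90C11, 90C60

Key Words: Exact penalty functions, local minimizers, global optimization, quadratic programming, zero-one programming

## 1. Introduction

We are concerned with the program

$$(1.1)\qquad \text{minimize}\ f(x)\quad\text{subject to}\quad g(x)\le 0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$ need not be convex, and with its exact penalty function

$$(1.2)\qquad P(x,\alpha):=f(x)+\alpha\, e\,g(x)_+ .$$

For convex data satisfying suitable constraint qualifications, Zangwill [16] and Mangasarian [9] gave thresholds such that a minimizer of $P(\cdot,\alpha)$, for one $\alpha$ above the threshold, solves (1.1). In [9] the program need not be known to be solvable. Since $P$ is convex in these results, a local minimizer is all that has to be found.

This last feature is lost without convexity. Han and Mangasarian [6] showed that each strict local solution satisfying a constraint qualification is a local minimizer of $P(\cdot,\alpha)$ for large $\alpha$. The penalty function therefore inherits poor local solutions, and it may have infeasible local minimizers as well.

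Discrete problems behave in the same way. Raghavachari's penalty $\alpha\sum x_i(1-x_i)$ for zero-one programs [12] has the right global minimizers when $\alpha$ is large, but every feasible zero-one point is then a local minimizer. In Bomze's regularization [2] of the Motzkin–Straus program [10], the global optimizers are the maximum cliques of a graph, while the local optimizers are all of its maximal cliques.

Our purpose is to show that a linear increase in the number of variables restores the sufficiency of local minimization.

- Theorem 2.1 treats programs with a bounded feasible set, under a constraint qualification and two further conditions that are automatic for polynomial data.
- Theorem 3.1 treats bounded mixed zero-one programs with integer data and costs on the binary variables. The new objective is a quadratic form, the only constraints are those of a simplex, and the threshold is an explicit number of polynomial length.
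- Theorem 4.1 deduces a reformulation of polynomial size for every rational quadratic program over a polytope.

None of the constructions uses the optimal value. In each of them the sublevel sets are compact, so the unwanted minimizers have not been moved to infinity. Table 1 compares the results.

| Problem | Function minimized | Local minimizers |
|---|---|---|
| Convex program, constraint qualification | (1.2) | The global solutions [9, 16] |
| Nonconvex program | (1.2) | Include any regular strict local solution, for large $\alpha$ [6] |
| Zero-one program | Concave quadratic on a polytope [12] | Include all feasible points, for large $\alpha$ |
| Maximum clique | Quadratic form on a simplex | The maximal cliques [2] |
| Bounded polynomial program, constraint qualification | Penalty function of (2.1) | The global solutions (Theorem 2.1) |
| Mixed zero-one program (3.1) | Quadratic form on a simplex | The global solutions, or one point signalling infeasibility (Theorem 3.1) |
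| Maximum clique | Quadratic form on a simplex | The maximum cliques (Corollary 3.3) |

Table 1: What is obtained by a local minimization.

These results do not give a faster algorithm. They determine how much a local minimization can accomplish. Murty and Kabadi [11] showed that testing local minimality in quadratic programming is NP-hard. Ahmadi and Zhang [1] showed that, unless P = NP, a point near a local minimizer of a quadratic function on a polytope cannot be found in polynomial time. Theorem 4.2 gives the exact complexity of this search problem: one local minimization does the work of polynomially many adaptive NP queries. This remains true when the quadratic program is known to have a single local minimizer. The coexistence of benign landscapes with worst-case hardness has also been studied for learning problems [4].

One ingredient of our proofs is known. If a block of variables enters a function homogeneously and is zero, then every direction for that block is locally available, and local minimality becomes a global statement. Burer and Monteiro [3] used this for low-rank semidefinite programming. Haeffele and Vidal [5] used it for general factorizations, where they obtain nonincreasing paths to a global minimizer when there are enough blocks. Liang, Sun and Srikant [8] used a regularizer to force a zero block in certain wide neural networks. A different device [13] applies to any loss with a known minimum value, but it sends the bad minimizers to infinity.

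What is added here is a way of forcing a zero block at *every* local minimizer, for a general program, with only two candidate points. In Section 3 this is done without leaving the class of quadratic programs.

Our notation follows [9]. The vector $x_+$ has components $\max\{x_i,0\}$, a vector of ones is written $e$, and $xy$ is the scalar product. The symbol $\|\cdot\|$ denotes the Euclidean norm and its subordinate matrix norm, and $\|A\|_\infty$ is the largest absolute row sum of $A$. Local minimizers need not be strict. A function is coercive if its sublevel sets are bounded. A standard quadratic program is the minimization of a quadratic form over $\{z\ge0,\ ez=1\}$.

## 2. Local Exact Penalty Characterization Assuming a Constraint Qualification

Let $f$ and $g$ be continuously differentiable and let the feasible set of (1.1) be bounded. Suppose that, for some even $d\ge4$, the gradients of $f,g_1,\dots,g_m$ are $O(\|x\|^{d-4})$ as $\|x\|\to\infty$. Such a $d$ exists for polynomial data.

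We append to $g$ the component $g_0(x):=\|x\|^{d-2}-\rho$, with $\rho$ so large that $g_0<0$ on the feasible set. Throughout this section $g$ and $P$ include this component.

For $\varphi=f$ or $\varphi=g_i$, and $(x,h,t)\in R^{2n+1}$, put
$$\varphi^\circ(x,h,t):=t^d\varphi(x+h/t)\quad(t\ne0),\qquad \varphi^\circ(x,h,0):=0 .$$
The growth condition makes $\varphi^\circ$ continuously differentiable, and $\varphi^\circ$ is a polynomial if $\varphi$ is. For $\varepsilon>0$ the lifted program is

$$(2.1)\qquad
\begin{aligned}
&\text{minimize}&&(1-t^d)f(x)+f^\circ(x,h,t)+\varepsilon\big(\|h\|^d+2t^d-t^{2d}\big)\\
&\text{subject to}&&(1-t^d)g(x)\le0,\qquad g^\circ(x,h,t)\le0,\qquad (t^{2d}-1)\big(1+f(x)^2\big)\le0 .
\end{aligned}$$

Let $\Psi(x,h,t)$ be its penalty function, formed as in (1.2) with parameter $\alpha$. The lifted program mixes a current point $x$ with a trial point $x+h/t$ of weight $t^d$. Every trial point is available in every neighborhood of $(h,t)=(0,0)$.

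**2.1 Theorem** (Local characterization of global solutions) Let $f$, $g$ and $d$ be as above. Let the feasible set of (1.1) be nonempty and bounded, with optimal value $\bar v$. Assume that:

(i) At each global solution $\bar x$ there is a $v$ with $\nabla g_i(\bar x)v<0$ for all $i$ such that $g_i(\bar x)=0$.

(ii) The value $\bar v$ is not a limit of values of nonglobal local solutions.

Then there are $\bar\alpha$ and $\bar\varepsilon>0$ with the following property. For $\alpha\ge\bar\alpha$ and $0<\varepsilon\le\bar\varepsilon$, the function $\Psi$ is coercive, and its local minimizers over $R^{2n+1}$ are exactly the points $(\bar x,0,0)$ with $\bar x$ a global solution of (1.1). All of them are global minimizers of $\Psi$. Condition (ii) always holds for polynomial data.

**Proof** We begin with the last assertion. For polynomial data the set of values of local solutions is semialgebraic. It is also countable, because each value is the minimum of $f$ over the feasible points of some ball with rational center and radius. Hence it is finite, and (ii) holds.

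Next we find a closed ball $B$ containing the feasible set, and numbers $\eta>0$ and $\bar\alpha\ge|\bar v|+2$, such that

(2.2) for $\alpha\ge\bar\alpha$, each local minimizer $x$ of $P(\cdot,\alpha)$ lies in $B$, and either $x$ is a global solution of (1.1) or $P(x,\alpha)\ge\bar v+\eta$.

For $\alpha\ge1$ and large $\|x\|$, the derivative of $P(\cdot,\alpha)$ in the direction $-x$ is at most
$$\alpha\big(K\|x\|^{d-3}-(d-2)\|x\|^{d-2}\big)<0,$$
with $K$ independent of $\alpha$. This gives $B$.

Near a global solution the inactive constraints stay inactive. By (i), the others satisfy $\nabla g_i(x)v\le-\mu$ there for some $\mu>0$. At an infeasible point of such a neighborhood, the derivative of $P$ in the direction $v$ is at most $\nabla f(x)v-\alpha\mu$, which is negative for large $\alpha$. The set of global solutions is compact. It therefore has an open neighborhood $U$ in which, for all large $\alpha$, every local minimizer of $P$ is feasible and hence is a local solution of (1.1). By (ii) we may shrink $U$ so that every local solution in $U$ is global.

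Each point of the compact set $B\setminus U$ is infeasible or has $f>\bar v$. So the increasing open sets $\{x\mid P(x,k)>\bar v+1/k\}$, $k=1,2,\dots$, cover $B\setminus U$, and one of them contains it. This proves (2.2).

Put
$$\bar\varepsilon:=\min\Big\{1,\ \frac{\eta}{2+(\operatorname{diam}B)^d}\Big\}.$$
Fix $\alpha\ge\bar\alpha$ and $0<\varepsilon\le\bar\varepsilon$, and write $P(x)$ for $P(x,\alpha)$. The term $g_0$ makes $P$ coercive, so (2.2) gives $\min P=\bar v$.

For $t\ne0$ we use the local coordinates $x$, $x':=x+h/t$ and $s:=t^d$. Then

$$(2.3)\qquad \Psi=(1-s)P(x)+sP(x')+\varepsilon s\big(\|x'-x\|^d+2-s\big)\qquad(0<s\le1),$$

$$(2.4)\qquad \Psi=P(x)+\varepsilon\|h\|^d\qquad(t=0).$$

For $s>1$, the first term of (2.3) is replaced by
$$(1-s)f(x)+\alpha(s-1)\,e(-g(x))_++\alpha(s^2-1)\big(1+f(x)^2\big).$$
Since $\alpha\ge|\bar v|+2$ and $\varepsilon\le1$, we obtain, with $x$ and $x'$ fixed,

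$$(2.5)\qquad \frac{\partial\Psi}{\partial s}\ \ge\ -f(x)+\bar v-2s+2\alpha s\big(1+f(x)^2\big)\ \ge\ 1\qquad(s>1).$$

To prove coercivity, consider a sublevel set of $\Psi$. Where $s\le1$, formulas (2.3) and (2.4) bound $\|h\|^d=s\|x'-x\|^d$. They also bound $P(x)$ if $s\le\frac12$ and $P(x')$ if $s\ge\frac12$. In both cases $x$ is bounded. Where $s>1$, inequality (2.5) gives $\Psi(x,h,t)\ge\Psi(x,x'-x,1)+s-1$. This bounds $s$, $x$ and $x'$, and hence $h$.

(Necessity) By (2.3)–(2.5) we have $\Psi\ge\bar v$ everywhere. Equality holds at $(\bar x,0,0)$ for every global solution $\bar x$.

(Sufficiency) Let $(x,h,t)$ be a local minimizer of $\Psi$. Inequality (2.5) excludes $s>1$. The function (2.3) is strictly concave in $s$, which excludes $0<s<1$.

If $s=1$ and $x\ne x'$, then moving $x$ toward $x'$ decreases (2.3). If $s=1$ and $x=x'$, then decreasing $s$ decreases (2.3). Hence $t=0$.

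By (2.4), $h=0$ and $x$ is a local minimizer of $P$. Suppose that $x$ is not a global solution, and let $\bar x$ be one. By (2.2) and (2.3), for $0<t\le 1$,
$$\Psi\big(x,t(\bar x-x),t\big)-\Psi(x,0,0)\ \le\ s\big(-\eta+\varepsilon(\|\bar x-x\|^d+2)\big)-\varepsilon s^2\ <\ 0 .$$
Letting $t\to0$ contradicts local minimality. $\square$

The term in $\varepsilon$ cannot be omitted. If $\varepsilon=0$, each local minimizer $x$ of $P$ gives local minimizers $(x,0,t)$ of $\Psi$ for $0<|t|<1$.

Theorem 2.1 raises the degree of the data, and it asserts only the existence of $\bar\alpha$ and $\bar\varepsilon$. The next section removes both drawbacks for mixed zero-one programs.

## 3. Local Exact Penalty Characterization of Mixed Zero-One Programs Without Assuming Feasibility

Let $J\subset\{1,\dots,n\}$, and let $E$ be a possibly empty set of pairs from $J$. We consider

$$(3.1)\qquad
\begin{aligned}
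&\text{minimize}&&cx\\
&\text{subject to}&&Ax=b,\quad 0\le x\le e,\quad x_i\in\{0,1\}\ \ (i\in J),\quad x_ix_j=0\ \ (\{i,j\}\in E),
\end{aligned}$$

where $A$, $b$ and $c$ are integer and $c_i=0$ for $i\notin J$. Linear inequalities can be brought to this form with bounded slack variables. We call $x_J$ the binary part of $x$, and we write $\hat x:=(x,e-x)\in R^{2n}$.

For $(y,t)\in R^{2n}\times R$ define the quadratic forms

$$R(y,t):=\sum_{i=1}^n(y_i+y_{n+i}-t)^2+\|A(y_1,\dots,y_n)-tb\|^2,$$

$$C(y):=\sum_{i\in J}y_iy_{n+i}+\sum_{\{i,j\}\in E}y_iy_j,$$

$$f_1(y,t):=\sum_{i\in J}c_i(2ty_i-y_i^2),\qquad f_2(y,t):=f_1(y,t)+\tfrac12t^2 .$$

If $x$ is feasible and $y=t\hat x$, then $R=C=0$ and $f_1=t^2cx$.

The new variables are $z=(p^1,p^2,r^1,r^2,w)$. They consist of four blocks in $R^{2n}$ and one artificial variable $w$. For $k=1,2$ define the linear expressions
$$\sigma_k:=\frac{ep^k}{n},\qquad \sigma_0:=\frac{er^1+er^2}{2n},\qquad \tau:=\sigma_0+\sigma_1+\sigma_2,$$
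$$y^k:=p^k+r^k,\qquad t_k:=\sigma_k+\sigma_0 .$$
We call $\sigma_k$ the weight of $p^k$, and $\sigma_0$ the weight of $r^1$ and of $r^2$. Put
$$R_k:=R(p^k,\sigma_k)+R(r^k,\sigma_0),\qquad \Pi_k:=R_k+C(y^k),\qquad \Pi:=\Pi_1+\Pi_2+\sigma_1\sigma_2,$$
$$\psi:=\sum_{k=1}^2\Big(f_k(y^k,t_k)-\tfrac12f_k(r^k,\sigma_0)\Big).$$
The penalty problem is

$$(3.2)\qquad \text{minimize}\ \ F(z):=\psi+\alpha\Pi+Mw(w+2\tau)\quad\text{subject to}\quad z\ge0,\ \ \tau+w=1 .$$

After the blocks $p^k$ are divided by $n$ and the blocks $r^k$ by $2n$, this is a standard quadratic program in $8n+1$ variables.

The vectors $y^1$ and $y^2$ hold two candidate solutions. The blocks $r^1,r^2$ let weight pass from one candidate to the other with zero slope at both ends of the passage. The difference of costs then appears at second order, where the penalty also acts. The term $\frac12t^2$ in $f_2$ breaks ties between the candidates. The variable $w$ plays the part of the artificial variable in the big-M method.

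We use the constants

$$(3.3)\qquad
\begin{gathered}
\gamma:=\max\{1,\|c\|_\infty\},\qquad \Delta:=\max\{1,\|A\|_\infty\},\qquad \nu:=n-|J|,\\
\theta:=\tfrac14(\Delta+1)^{-\nu-2},\qquad M:=\gamma n+1,\qquad \bar\alpha:=2^{10}\gamma n^2/\theta^2 .
\end{gathered}$$

Note that $\theta\le1/16$.

**3.1 Theorem** (Local characterization of mixed zero-one programs) Let $\alpha\ge\bar\alpha$.

(a) If (3.1) is feasible, the local minimizers of (3.2) are exactly the points $z(x):=(\hat x,0,0,0,0)$ with $x$ a global solution of (3.1). All of them are global minimizers, and $F(z(x))=cx$.

(b) If (3.1) is infeasible, the only local minimizer of (3.2) is the vertex $w=1$.

**Proof** (Necessity) This follows from the sufficiency part below. The function $F$ attains its minimum on the simplex, and by sufficiency it does so at one of the listed points. Since $F(z(x))=cx$, all the listed points have the same value.

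(Sufficiency) Let $z$ be a local minimizer of (3.2). We show in five steps that it is one of the listed points.

*Step 1: The artificial variable.* On the simplex, $F=M+G$, where $G:=\psi+\alpha\Pi-M\tau^2$. This is a quadratic form in the four blocks, which range over the nonnegative vectors with $\tau\le1$.

Suppose $\tau=0$, so that $w=1$. For feasible $x$ and $0<s\le 1$, the value of $G$ at $(s\hat x,0,0,0)$ is $s^2(cx-M)<0$. So this case occurs only if (3.1) is infeasible.

Suppose $\tau>0$. Then $G\le0$, since otherwise shrinking the blocks would decrease $G$. By homogeneity, dividing the blocks by $\tau$ gives a local minimizer of $\psi+\alpha\Pi$ on the facet $\tau=1$, with value at most $M$. It is enough to show that every such point is $z(x)$ for a global solution $x$. For then (3.1) is feasible and $G<0$, and local minimality forces $\tau=1$.

We therefore assume from now on that $\tau=1$ and $\psi+\alpha\Pi\le M$.

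*Step 2: Rounding.* We have $ey^k\le2nt_k$ and $er^k\le2n\sigma_0$. Hence

$$(3.4)\qquad |f_k(y^k,t_k)|\le9\gamma n^2t_k^2,\qquad |f_k(r^k,\sigma_0)|\le9\gamma n^2\sigma_0^2 .$$

It follows that $\alpha\Pi\le M+27\gamma n^2\le29\gamma n^2$, and so $\Pi<\theta^2/32$. Since $R$ is positive semidefinite,

$$(3.5)\qquad R(y^k,t_k)\le2R_k .$$

Call the index $k$ *empty* if $t_k=0$. Call it *good* if $t_k>0$ and $R(y^k,t_k)+C(y^k)\le\theta^2t_k^2$. Otherwise call it *bad*. By (3.5), a bad index satisfies

$$(3.6)\qquad \theta^2t_k^2<2\Pi_k,\qquad\text{and hence}\qquad 0<t_k<\tfrac14 .$$

Since $t_1+t_2\ge1$, at least one index is good.

Let $k$ be good, and put $\xi:=y^k/t_k$. For $i\in J$, the smaller of $\xi_i,\xi_{n+i}$ is at most $\theta$, and the larger lies in $[1-2\theta,1+\theta]$. Define $\tilde x$ by rounding $\xi_i$ to $0$ or $1$ for $i\in J$, and by $\tilde x_i:=\min\{\xi_i,1\}$ for $i\notin J$.

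The inequality $C(\xi)\le\theta^2$ gives $\tilde x_i\tilde x_j=0$ for $\{i,j\}\in E$. Moreover
$$\|A\tilde x-b\|_\infty\le\theta+2\Delta\theta<(\Delta+1)^{-\nu-1}.$$
Consider the linear program of minimizing $\lambda\ge 0$ subject to $-\lambda e\le Ax-b\le\lambda e$ and $0\le x\le e$, with $x_J$ fixed at $\tilde x_J$. It has $\nu+1$ variables and integer data, and its rows have norm at most $\Delta+1$. By Cramer's rule and Hadamard's inequality, its value is either zero or at least $(\Delta+1)^{-\nu-1}$. So the value is zero, and (3.1) has a feasible point $x^k$ with binary part $\tilde x_J$.

Split the indices in $J\cup(n+J)$ into the set $I_k$ where $\hat x^k$ equals one and the set $Z_k$ where it equals zero. Then

$$(3.7)\qquad y^k_j\ge\tfrac78t_k\quad(j\in I_k),\qquad y^k_j\le\tfrac1{16}t_k\quad(j\in Z_k).$$

Every product in $C$ has a factor indexed in $Z_k$. Every index in $Z_k$ occurs in a product with its complementary index, which lies in $I_k$. Put
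$$\omega_k:=\sum_{j\in Z_k}y^k_j,\qquad a_k:=cx^k+\tfrac12(k-1).$$

Let $(v,\rho)$ be either $(y^k,t_k)$ or $(r^k,\sigma_0)$. We have the identity

$$(3.8)\qquad f_k(v,\rho)=a_k\rho^2-\sum_{i\in J\cap I_k}c_i(\rho-v_i)^2+\sum_{i\in J\cap Z_k}c_i(2\rho v_i-v_i^2).$$

Also $(\rho-v_i)^2\le2(v_i+v_{n+i}-\rho)^2+2v_{n+i}^2$. Together with $0\le v\le y^k$, (3.5) and (3.7), this gives

$$(3.9)\qquad \sum_{i\in J\cap I_k}(\rho-v_i)^2\le4R_k+\tfrac18t_k\omega_k .$$

In each of the next two steps we choose a point $z^0$ of the facet. We let $D$ denote the derivative along $z^0+s(z-z^0)$ at $s=1$. Local minimality requires

$$(3.10)\qquad D(\psi+\alpha\Pi)\le0 .$$

*Step 3: No index is bad.* Suppose that $l$ is bad. The other index $k$ is then good. Let $z^0$ have $p^k=\hat x^k$ and all other blocks zero.

Along the segment, $p^l$, $r^1$ and $r^2$ are proportional to $s$. The quantities $\sigma_k$ and $t_k$ become $1-st_l$ and $1-s\sigma_l$. The linear forms that are squared in $R_k$ vanish at $z^0$. Using (3.6), we obtain
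$$DR_k=2R_k,\qquad D\Pi_l=2\Pi_l>\theta^2t_l^2,\qquad D(\sigma_1\sigma_2)=\sigma_l(1-2t_l)\ge\tfrac12\sigma_l .$$

A product $y^k_jy^k_{j'}$ with $j\in I_k$ and $j'\in Z_k$ has derivative $(2y^k_j-1)y^k_{j'}$. This is at least $\frac14y^k_{j'}$, by (3.7) and $t_k>\frac34$. A product with both indices in $Z_k$ has nonnegative derivative. Hence $DC(y^k)\ge\frac14\omega_k$.

The three terms of $\psi$ other than $f_k(y^k,t_k)$ are proportional to $s^2$. By (3.4) and $\sigma_0\le t_l$, their total derivative has absolute value at most $36\gamma n^2t_l^2$.

For the remaining term we use (3.8), in which each $t_k-y^k_i$ with $i\in J\cap I_k$ is proportional to $s$. This gives
$$Df_k(y^k,t_k)=-2a_kt_k\sigma_l-2\sum_{i\in J\cap I_k}c_i(t_k-y^k_i)^2+2\sum_{i\in J\cap Z_k}c_iy^k_i\,(1-2\sigma_l-y^k_i).$$
By (3.9) and $|a_k|\le2\gamma n$, its absolute value is at most $4\gamma n\sigma_l+8\gamma R_k+3\gamma\omega_k$. Altogether,
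$$D(\psi+\alpha\Pi)\ge(\alpha\theta^2-36\gamma n^2)t_l^2+\Big(\frac\alpha2-4\gamma n\Big)\sigma_l+(2\alpha-8\gamma)R_k+\Big(\frac\alpha4-3\gamma\Big)\omega_k .$$
All four coefficients are positive and $t_l>0$. This contradicts (3.10).

*Step 4: The blocks represent feasible points.* Now let $z^0$ have $p^k=\sigma_k\hat x^k$ and $r^k=\sigma_0\hat x^k$ for each good $k$. The blocks of an empty index are zero and stay zero. Since $e\hat x^k=n$, the weights are constant along the segment.

For good $k$ we again have $DR_k=2R_k$. A product $y^k_jy^k_{j'}$ with $j\in I_k$ and $j'\in Z_k$ now has derivative $(2y^k_j-t_k)y^k_{j'}$. So $DC(y^k)\ge\frac34t_k\omega_k$ by (3.7).

For either choice of $(v,\rho)$, identity (3.8) gives
$$Df_k(v,\rho)=-2\sum_{i\in J\cap I_k}c_i(\rho-v_i)^2+2\sum_{i\in J\cap Z_k}c_iv_i(\rho-v_i).$$
In the last sum $|\rho-v_i|\le t_k$. By (3.9), it follows that $|Df_k(v,\rho)|\le\gamma(8R_k+3t_k\omega_k)$. Therefore
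$$D(\psi+\alpha\Pi)\ \ge\ \Big(\frac{3\alpha}4-12\gamma\Big)\sum_{k\ \text{good}}(R_k+t_k\omega_k).$$
By (3.10), $R_k=\omega_k=0$ for every good $k$. Consequently we can write

$$(3.11)\qquad p^k=\sigma_k\hat u^k,\qquad r^k=\sigma_0\hat v^k\qquad(k=1,2),$$

where $u^k$ and $v^k$ are feasible for (3.1) and have the same binary part. If $k$ is good and one of its blocks has weight zero, we use $x^k$ for that block. If $k$ is empty, then $u^k=v^k$ may be taken to be *any* feasible point.

*Step 5: The weights.* Keep $u^k$ and $v^k$ fixed in (3.11), and let $(\sigma_0,\sigma_1,\sigma_2)$ range over the unit simplex. Then $\Pi_1=\Pi_2=0$. With $a_1=cu^1$ and $a_2=cu^2+\frac12$, we have

$$(3.12)\qquad \psi+\alpha\Pi=a_1(\sigma_1+\sigma_0)^2+a_2(\sigma_2+\sigma_0)^2-\tfrac12(a_1+a_2)\sigma_0^2+\alpha\sigma_1\sigma_2 .$$

The weights of $z$ form a local minimizer of this function. Along $(\sigma_0,\sigma_1+s,\sigma_2-s)$ the coefficient of $s^2$ is $a_1+a_2-\alpha<0$. Hence $\sigma_1\sigma_2=0$.

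On the two edges that remain, (3.12) equals
$$a_1+\tfrac12(a_2-a_1)\sigma_0^2\quad(\sigma_2=0),\qquad\qquad a_2+\tfrac12(a_1-a_2)\sigma_0^2\quad(\sigma_1=0).$$
Feasible points have integer cost, so $a_1\ne a_2$. Thus (3.12) is strictly monotone along the path from $\sigma_1=1$ through $\sigma_0=1$ to $\sigma_2=1$. The weights of $z$ must lie at the lower end of this path.

If $\sigma_2=1$, the index $1$ is empty and we may take $u^1=v^1=u^2$. Then $a_1<a_2$, so $z$ is at the upper end, which is impossible.

Hence $\sigma_1=1$ and $z=z(u^1)$. The index $2$ is empty, so we may take for $u^2=v^2$ a global solution of (3.1). The inequality $a_1<a_2$ reads $cu^1<cu^2+\frac12$. By integrality, $u^1$ is a global solution. $\square$

The simplex constraints can also be removed. Write the rescaled problem (3.2), with $\alpha\ge\bar\alpha$, as the minimization of $zQz$ over $S:=\{z\ge0,\ ez=1\}$, where $Q$ is symmetric.

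**3.2 Corollary** (a) For $\beta>8\|Q\|$, the exact penalty function
$$zQz+\beta\Big(e(-z)_++|ez-1|+(\|z\|^2-1)_+\Big)$$
is coercive. Its local minimizers over $R^{8n+1}$ are exactly those of $zQz$ over $S$.

(b) Let $Q'$ be obtained by adding one constant to all entries of $Q$ so that they become positive. Let $v^2$ be the vector with components $v_i^2$. Then the quartic polynomial $v^2Q'v^2-2\|v\|^2$ is coercive and all its local minimizers are global. For each of them, $v^2/\|v\|^2$ minimizes $zQz$ over $S$.

**Proof** (a) Coercivity follows from $\beta>\|Q\|$. Let $\pi(z)$ be the expression that multiplies $\beta$. It is convex and vanishes exactly on $S$.

Let $z\notin S$, and let $\bar z$ be the nearest point of $S$. Passing first to $z_+$ and then to $S$ shows that
$$\|z-\bar z\|\le e(-z)_++|ez_+-1|\le2\pi(z).$$
If $\|z\|\le2$, it follows that $\|z\|\,\|z-\bar z\|\le4\pi(z)$. If $\|z\|>2$, the same bound follows from $\|z\|(\|z\|+1)\le2(\|z\|^2-1)$. So the derivative of the penalty function in the direction $\bar z-z$ is at most $(8\|Q\|-\beta)\pi(z)<0$.

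Thus every local minimizer lies in $S$ and is one of the points in Theorem 3.1. The minimum is attained and these points have equal values, so all of them are minimizers.

(b) Coercivity follows from the positivity of $Q'$. The map $v\mapsto v^2$ is open onto the nonnegative orthant. So a local minimizer $v$ gives a local minimizer $v^2$ of $zQ'z-2ez$ on the orthant, and this cannot be the origin.

Write $v^2=s\zeta$ with $s>0$ and $\zeta\in S$. The function becomes $s^2\zeta Q'\zeta-2s$. Hence $\zeta$ is a local minimizer of $\zeta Q'\zeta$ on $S$, and $s=1/\zeta Q'\zeta$. By Theorem 3.1, $\zeta$ is a global minimizer. The value $-1/\zeta Q'\zeta$ is therefore the global minimum of the quartic. $\square$

The following special case should be compared with [2, 10].

**3.3 Corollary** From a graph on $n$ vertices one can construct in polynomial time a standard quadratic program in $8n+1$ variables whose local minimizers are in one-to-one correspondence with the maximum cliques. Its coefficients are integers bounded by a polynomial in $n$.

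**Proof** In (3.1) take no equations, $J=\{1,\dots,n\}$ and $c=-e$, and let $E$ consist of the nonadjacent pairs. Then $\theta=1/16$. Apply Theorem 3.1 with $\alpha=2^{18}n^2$, and multiply the rescaled objective by $8$. $\square$

The threshold (3.3) involves no multiplier, no optimal value and no feasible point. Its binary length is polynomial in that of the data. For pure zero-one programs its magnitude is polynomial in $n$, $\gamma$ and $\Delta$.

## 4. An Application: Local and Global Quadratic Programming

We now apply Theorem 3.1 to the general quadratic program

$$(4.1)\qquad \text{minimize}\ \ q(x):=\tfrac12xHx+ax\quad\text{subject to}\quad Gx\le b .$$

Here the data are rational, $H$ is symmetric, and the feasible set is nonempty and bounded. The proof begins with the known mixed-integer form of the Karush–Kuhn–Tucker conditions; see for example [15].

**4.1 Theorem** From (4.1) one can compute in polynomial time a standard quadratic program and a linear map with the following properties. Every local minimizer of the standard quadratic program is global. The map takes the set of these minimizers onto the set of global solutions of (4.1).

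**Proof** We may assume that the data are integer. Every global solution satisfies
$$Hx+a+G^T\lambda=0,\qquad \lambda\ge0,\qquad Gx\le b,\qquad \lambda(b-Gx)=0$$
for some $\lambda$. At any such pair, $q(x)=\frac12(ax-b\lambda)$.

The multiplier can be chosen so that the rows of $G$ on its support are linearly independent. By Cramer's rule we can therefore compute an integer $\Lambda$ of polynomial length that bounds the components of such multipliers. We take $\Lambda$ also to bound $|x_i|$, $(b-Gx)_i$ and $|q(x)|$ on the feasible set.

Introduce a binary vector $\delta$ and the constraints

$$(4.2)\qquad Hx+a+G^T\lambda=0,\qquad 0\le\lambda\le\Lambda\delta,\qquad 0\le b-Gx\le\Lambda(e-\delta).$$

These imply the conditions above, and every global solution of (4.1) extends to a solution of (4.2).

For fixed $\delta$, the solutions $(x,\lambda)$ of (4.2) form a polytope. If $x$ and $x'$ come from the same polytope, complementarity gives
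$$\nabla q(x)(x'-x)=\nabla q(x')(x'-x)=0,$$
and so $q(x)=q(x')$. This common value equals $\frac12(ax-b\lambda)$ at a vertex. Its denominator is therefore at most a computable integer $K$ of polynomial length, independent of $\delta$. Distinct values differ by at least $K^{-2}$.

Choose $L$ with $2^L>2\Lambda K^2$, and add binary variables $\kappa_0,\dots,\kappa_{L-1}$. Minimize $\ell:=\sum_j2^j\kappa_j$ subject to (4.2) and
$$K^2\big(\tfrac12(ax-b\lambda)+\Lambda\big)\le\ell .$$
If $\bar q$ is the optimal value of (4.1), the least $\ell$ is $\lceil K^2(\bar q+\Lambda)\rceil$. At this level $q(x)<\bar q+K^{-2}$, so $q(x)=\bar q$. Hence the $x$-components of the optimal solutions are exactly the global solutions of (4.1).

Finally add slack variables, rescale the continuous variables to $[0,1]$, and clear denominators. This gives a program (3.1) of polynomial size, to which Theorem 3.1 applies. The original $x$ is an affine function of the block $p^1$, and an affine function on the standard simplex is the restriction of a linear one. $\square$

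Recall that $\mathrm{FP}^{\mathrm{NP}}$ is the class of functions computable in polynomial time with an NP oracle. We use Krentel's theorem [7]. It states that every such function can be computed in polynomial time from one query of the following kind: given a Boolean formula, return its lexicographically largest satisfying assignment, or report that there is none.

**4.2 Theorem** Finding a local minimizer of (4.1) is $\mathrm{FP}^{\mathrm{NP}}$-complete, in the following sense.

(a) A local minimizer can be computed in polynomial time with an NP oracle.

(b) Consider any procedure which, given a standard quadratic program in $N$ variables that has exactly one local minimizer, returns a point within distance $1/N$ of that minimizer. Every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time with one call to this procedure.

**Proof** (a) Binary search with an NP oracle determines the binary variables of an optimal solution of the mixed program in the proof of Theorem 4.1. Linear programming then gives a global solution of (4.1).

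(b) Write a given formula in the variables $x_1,\dots,x_k$ with AND and NOT gates. Represent $x'=\neg x$ by $x+x'=1$. Represent $x''=x\wedge x'$ by $x+x'=2x''+s$, with a new binary variable $s$. Set the output equal to one.

The zero-one solutions of this system correspond one-to-one to the satisfying assignments. Take the cost $-\sum_{i\le k}2^{k-i}x_i$. The resulting program (3.1) is either infeasible or has a unique optimal solution, which gives the lexicographically largest satisfying assignment.

By Theorem 3.1, in both cases the associated standard quadratic program has exactly one local minimizer. It is the last vertex of the simplex in the first case, and $(\hat x/n,0,0,0,0)$ in the second. Since $1/N=1/(8n+1)<1/(2n)$, rounding the returned point answers the query. Krentel's theorem completes the proof. $\square$

The costs in (b) are exponentially large, although of polynomial length. If we require only that all local minimizers be global, and not that there be just one, Corollary 3.3 gives NP-hardness with polynomially bounded coefficients.

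Our theorems concern local minimizers, and they do not exclude saddle points. Unless NP = coNP, Theorem 4.1 cannot be strengthened so that all Karush–Kuhn–Tucker points map to global solutions. Indeed, a quadratic program over a polytope has such a point of polynomial length [14], and it can be verified in polynomial time. It would then certify the optimal value of (4.1).
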